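# On Partial Success in Planning while Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent has to reach a goal in an environment that follows one of $s$ listed deterministic behaviors, and it is not told which. Safra and Tennenholtz proved that it is NP-hard to decide whether one plan succeeds under all $s$ behaviors. We ask how many behaviors a polynomial-time planner can handle when such a plan is known to exist.

For every $\varepsilon>0$, we prove that it is NP-hard to distinguish systems in which some plan succeeds under all $s$ behaviors from systems in which no plan succeeds under more than $s^{\varepsilon}$. We then determine the exact order of the achievable guarantee. On inputs of size $N$, a polynomial-time planner can handle on the order of $\log N$ behaviors. Under a hypothesis implied by the Exponential Time Hypothesis, none can guarantee $\omega(\log N)$. Both lower bounds use deterministic reductions, and hold for acyclic systems with two actions and at most $s^{\varepsilon}$ states.

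## 1. Introduction

A rescue team is about to enter a damaged building. It holds a million candidate maps, exactly one of which is correct. Some moves reveal something about the building, and some cannot be undone. The team is assured that a sufficiently careful strategy gets through whichever map is correct, but it has little time to look for that strategy. Can it at least find one that works for most of the maps, or for one map in a thousand?

This is an instance of *Planning while Learning* (Safra & Tennenholtz, 1994). For explicitly listed systems, Safra and Tennenholtz showed that a plan that always succeeds can be written down and checked in polynomial time. Their Theorem 5.1 shows that deciding whether such a plan exists is NP-hard. That theorem leaves room for planners that succeed under a good share of the behaviors. Indeed, in the systems built in its proof, it is trivial to succeed under half of them.

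We show that no such planner is likely to exist. Unless P = NP, a planner cannot guarantee success under even $s^{\varepsilon}$ of the $s$ behaviors (Theorem 5.4). Under a standard stronger hypothesis, the best guarantee is, up to a constant factor, that of a planner which keeps logarithmically many behaviors and ignores all the others (Theorems 4.2 and 5.8).

The main difficulty is that a hard instance must let the agent learn. A plan that always succeeds and never learns anything is just a path on which all behaviors agree, and graph search finds it. But whatever the environment reveals also helps an agent that aims at only a few behaviors. Our constructions let the agent ask a few questions about the behavior, and then require it to cross a graph. On positive instances, the answers suffice for the crossing. On negative instances, every crossing depends on so many questions that almost no behaviors survive it.

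Section 2 gives the model, and Section 3 states the computational questions. Section 4 presents the planner, and Section 5 proves the two lower bounds. Section 6 treats randomized plans and richer models. Section 7 discusses earlier work and the origins of our tools.

## 2. The Framework

We use the basic model of Safra and Tennenholtz, with the goal included in the system.

**Definition 2.1:** A *system* $\mathcal S$ consists of a finite set $Q$ of observable states, a finite set $\mathcal A$ of actions, an initial state, a set of goal states, and distinct transition functions $E_x:Q\times\mathcal A\to Q$ indexed by a finite set $X$. We call these functions, and their indices, *behaviors*.

One behavior is in force throughout a run. The agent knows the system and sees the current state, but it is not told the behavior.

**Definition 2.2:** A *plan* maps each history of states and actions to an action. It *wins* a behavior $x$ if its run under $E_x$ reaches a goal state. It is *satisfactory* if it wins every behavior. The *value* $\operatorname{val}(\mathcal S)$ is the largest number of behaviors won by a single plan.

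Throughout, $s=|X|$ and $t=|Q|$, and logarithms are to base 2.

## 3. The Computational Questions

### 3.1 Representations

A system is given by its transition tables, which have $N=st|\mathcal A|$ entries. This is a *moderate* representation in the terminology of Safra and Tennenholtz. A *planner* is a deterministic algorithm that receives a system and outputs a plan as a decision tree or a Boolean circuit.

Our lower bounds hold for a restricted class.

**Definition 3.1:** For $0<\varepsilon<1$, a system is *$\varepsilon$-simple* if:

1. It has two actions, and $t\le s^{\varepsilon}$.
2. It has one goal state and one *trap* state, both absorbing.
3. The other states can be ordered so that every transition, under every behavior, leads to a later state, the goal, or the trap.

In such a system every run is decided within $t$ steps, so it makes no difference whether plans are required to have polynomial depth. Also, $\log N=\Theta(\log s)$.

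### 3.2 Complexity Assumptions

Our first lower bound is an NP-hardness result. The second uses the following assumption.

**Dominating Set Hypothesis:** *There is no constant $c$ such that, for every fixed $K$, some algorithm decides in time $O(n^c)$ whether an $n$-vertex graph has a dominating set of size at most $K$.*

This is the assumption $\mathrm{W[2]}\ne\mathrm{FPT}$, in the form that lets the algorithm depend on $K$. It follows from the Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001). Indeed, satisfiability of a CNF formula with $\nu$ variables and $\mu$ clauses reduces to this problem on a graph with $K2^{\lceil\nu/K\rceil}+\mu+K$ vertices (Pătraşcu & Williams, 2010).

### 3.3 Known Results

Two known results are our starting point.

1. Deciding whether $\operatorname{val}(\mathcal S)=s$ is NP-complete (Safra & Tennenholtz, 1994).

2. Approximating $\operatorname{val}(\mathcal S)$ within a factor $s^{1-\varepsilon}$ is NP-hard. This follows from the theorem of Clifford and Popa (2011) on choosing one set from each of several families so as to maximize the intersection. Regard the elements as behaviors, and let the choice of a set send every behavior outside it to a trap.

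The second result says nothing about systems that have a satisfactory plan. In its instances, such a plan exists only if every family contains the whole universe, and then it is trivial to find. Two questions remain:

1. Does the existence of a satisfactory plan help us find a plan that wins many behaviors?
2. What is the exact order of the number of behaviors that a polynomial-time planner can guarantee?

## 4. Limited On-Line Tractability

The positive result follows from the standard dynamic program over sets of behaviors.

**Lemma 4.1:** *Given a system and a set $Y$ of $k$ behaviors, a plan that wins as many members of $Y$ as possible can be computed in time $2^k\operatorname{poly}(N)$. It is a decision tree with at most $k$ leaves and depth at most $kt$.*

**Proof:** For a state $q$ and a nonempty $T\subseteq Y$, let $v(q,T)$ be the largest number of members of $T$ won by one plan starting from $q$. Call an action *neutral* at a state if all members of $T$ give it the same outcome there. Let $R$ be the set of states reachable from $q$ by neutral actions.

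If $R$ contains a goal state, then $v(q,T)=|T|$. Otherwise, the runs of any plan under the members of $T$ coincide, and avoid the goal, until the first action that is not neutral. Hence

$$v(q,T)=\max_{q',a}\ \sum_{q''}v\bigl(q'',\{x\in T:E_x(q',a)=q''\}\bigr).$$

Here $q'\in R$, the action $a$ is not neutral at $q'$, and the sum is over the nonempty parts. An empty maximum is 0.

Each part is a proper subset of $T$, so all values can be computed in order of increasing $|T|$. Following the maximizing choices gives the tree, and the plan acts arbitrarily on histories outside it. Each level of the recursion uses at most $t$ actions, there are at most $k$ levels, and the leaves correspond to disjoint nonempty subsets of $Y$. ∎

**Theorem 4.2:** *Fix $c>0$, and let $k=\min(s,\lceil c\log N\rceil)$. There is a polynomial-time planner whose plan wins at least $\operatorname{val}(\mathcal S)/\lceil s/k\rceil$ behaviors. If a satisfactory plan exists, its plan wins at least $k$ behaviors.*

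**Proof:** Divide $X$ into $\lceil s/k\rceil$ blocks, all but possibly the last of size $k$. Apply Lemma 4.1 to each block and return the best plan. Some block contains at least a $1/\lceil s/k\rceil$ fraction of the behaviors won by an optimal plan. If a satisfactory plan exists, each block can be won in full. ∎

## 5. On-Line Intractability of Partial Success

We first describe a construction shared by the two reductions, and then prove the two lower bounds in turn.

### 5.1 Keyed Graphs

It is convenient to describe a state by a list of *options*, each of which has an outcome that may depend on the behavior. To obtain a system with two actions, replace the state by a chain with one state per option. Action 0 takes the current option. Action 1 moves along the chain, except at its last state, where it also takes the current option.

Moves along a chain do not depend on the behavior, so this replacement does not change which sets of behaviors can be won. The resulting number of states is the total number of options, plus two for the goal and the trap.

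**Definition 5.1:** A *keyed graph* over a set $U$ of *keys* is a directed acyclic multigraph with a designated source and sink, in which each edge carries a set of keys. A set $Z\subseteq U$ *opens* the graph if some path from source to sink carries only keys from $Z$.

When we place a keyed graph in a system, we subdivide its edges so that each carries one key. A vertex other than the sink that has no outgoing edge gets a single option, leading to the trap. Every other option inside the graph will lead either to the head of one specified edge or to the trap. Induction on the number of steps then gives the following property.

> **Common path property.** If several behaviors give the same history up to the source of the graph, and a plan wins all of them, then under all of them it takes the same options and follows the same path to the sink.

Our keyed graphs all have one shape. Consider words $w\in\Sigma^L$. A *clause* is a set of pairs (position, letter), and $w$ *satisfies* it if it contains $(i,w_i)$ for some $i$. A *digest* is a map of the form $\delta(w)=\sum_{i=1}^L\delta_i(w_i)$ into a finite abelian group $G$.

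For a digest $\delta$, a value $a\in G$ and a clause $C$, form a layered graph on the vertices
$$(i,g,b)\in\{0,\dots,L\}\times G\times\{0,1\}.$$
For $1\le i\le L$, each letter $\alpha$ gives an edge from $(i-1,g,b)$ to $(i,g+\delta_i(\alpha),b')$, where $b'=1$ exactly when $b=1$ or $(i,\alpha)\in C$. The source is $(0,0,0)$ and the sink is $(L,a,1)$. The paths from source to sink spell exactly the words that satisfy $C$ and have digest $a$.

Given a family $\Delta$ of digests and a nonempty family $\mathcal C$ of clauses, the *audit graph* is built in three steps:

1. For each $\delta$ and $a$, join the layered graphs of all the clauses in series.
2. For each $\delta$, join the resulting graphs for all $a\in G$ in parallel.
3. Join the resulting graphs for all $\delta\in\Delta$ in series.

A path through the audit graph thus supplies, for each $\delta$, one satisfying word per clause, and these words all have the same digest under $\delta$. The size of the graph is
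$$O\bigl(|\Delta|\,|G|^2\,|\mathcal C|\,L\,|\Sigma|\bigr).\tag{1}$$
Each reduction specifies its own keys.

### 5.2 An NP-Hard Gap

Fix $0<\varepsilon<1$. Let $\varphi$ be a 3-CNF formula with $n$ variables and $O(n^3)$ clauses. By adding unused variables, we may assume that $n$ exceeds any given constant.

Put $\ell=\lceil3/\varepsilon\rceil$ and $m=4\ell$. Let $u$ be the least power of 2 with $u\ge mn$, and let $F$ be the field with $u^{10}$ elements. Set
$$h=u^8,\qquad M=h^m=u^{32\ell},\qquad B=u^{10\ell},\qquad R=nu^{10}.$$
The key set is $U=F^m$, so $|U|=B^4$.

We take fingerprints of assignments using the code of Parvaresh and Vardy (2005). Let $\Phi\in F[\tau]$ be irreducible of degree $n$. In characteristic 2, such a polynomial can be found in deterministic polynomial time (Shoup, 1990). Identify $w\in\{0,1\}^n$ with the polynomial $\sum_iw_i\tau^{i-1}$, and let $w^{\langle j\rangle}=w^{h^j}\bmod\Phi$. For $r\in F$, define
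$$f_r(w)=\bigl(w^{\langle0\rangle}(r),\dots,w^{\langle m-1\rangle}(r)\bigr)\in U.$$

Since $h$ is a power of 2, the map $f_r$ is additive. Its first coordinate is $w(r)$, so two distinct words have the same fingerprint for fewer than $n$ values of $r$.

The next lemma is a special case of an argument of Guruswami, Umans and Vadhan (2009).

**Lemma 5.1:** *Let $Z\subseteq U$ with $|Z|<M$. Call $w$ popular if $f_r(w)\in Z$ for at least $u^9$ values of $r$. Then fewer than $M$ words are popular.*

**Proof:** There are $M$ monomials in $m$ variables with all individual degrees below $h$. Hence some nonzero $F$-linear combination $\Psi$ of them vanishes on $Z$.

If $w$ is popular, the polynomial $\Psi(w^{\langle0\rangle},\dots,w^{\langle m-1\rangle})\in F[\tau]$ has at least $u^9$ roots. Its degree is less than $mhn\le u^9$, so it is zero. Reducing modulo $\Phi$, we find that $w$ is a root of $\Psi(Y,Y^h,\dots,Y^{h^{m-1}})$ in the field $F[\tau]/(\Phi)$.

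Distinct monomials of $\Psi$ give distinct powers of $Y$, all with exponent less than $M$. So this polynomial in $Y$ is nonzero and has fewer than $M$ roots. ∎

**Lemma 5.2:** *A keyed graph $H$ over $U$ with the following properties can be constructed in polynomial time. If $\varphi$ is satisfiable, some set of at most $R$ keys opens $H$. Otherwise, no set of fewer than $M$ keys opens $H$.*

**Proof:** Let $d=64\ell+1$. Each tuple $\mathbf r\in F^d$ gives a digest
$$\delta_{\mathbf r}(w)=(f_{r_1}(w),\dots,f_{r_d}(w))\in U^d.$$
Let $H$ be the audit graph for these digests and the clauses of $\varphi$. In each layered graph, an edge entering $(i,g,b)$ carries the $d$ coordinates of $g\in U^d$ as its keys. By (1), $H$ has polynomial size.

Write $w[i]$ for the word obtained from $w$ by setting all positions after the $i$-th to zero. In a layered graph for $\mathbf r$, the path that spells $w$ carries the keys $f_{r_j}(w[i])$ for $1\le i\le n$ and $1\le j\le d$.

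If $w$ satisfies $\varphi$, we may spell $w$ in every layered graph that we cross. This uses only keys $f_r(w[i])$ with $r\in F$ and $1\le i\le n$, and there are at most $R$ of these.

Conversely, suppose that $Z$ opens $H$ and $|Z|<M$. Let $P$ consist of the popular words and the zero word, so $|P|\le M$ by Lemma 5.1. Let $P'$ consist of the words outside $P$ that differ from a member of $P$ in one position. Then $|P'|\le nM\le M^2$.

Choose $\mathbf r$ uniformly from $F^d$, and consider two events.

1. Some $w\in P'$ has $\delta_{\mathbf r}(w)\in Z^d$. No word in $P'$ is popular, so this has probability at most $M^2u^{-d}$.
2. Two distinct members of $P$ have the same digest. This has probability at most $M^2(n/u^{10})^d\le M^2u^{-d}$.

Since $2M^2u^{-d}=2/u<1$, we can fix $\mathbf r$ for which neither event occurs.

Take a path through $H$ with all its keys in $Z$, and let $w$ be a word that it spells in the part belonging to $\mathbf r$. We claim that $w[i]\in P$ for all $i$. This holds for $i=0$. If $w[i-1]\in P$, then $w[i]\in P\cup P'$. Moreover, $\delta_{\mathbf r}(w[i])\in Z^d$, which rules out $P'$. The claim follows, and in particular $w\in P$.

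The words supplied for the different clauses therefore lie in $P$ and have the same digest. They must be one and the same word, and this word satisfies $\varphi$. ∎

We next define how keys interact with behaviors. Let $J$ be a constant, to be chosen below. Fix a bijection between $U$ and $\mathbb F_{B^2}\times\mathbb F_B\times\mathbb F_B$, and a basis $(1,\theta)$ of $\mathbb F_{B^2}$ over $\mathbb F_B$. For $1\le j\le J$, a vector $y\in\mathbb F_B^j$ and a key $(z,\lambda,\gamma)$, write
$$y_j+y_{j-1}z+\dots+y_1z^{j-1}=\alpha+\beta\theta,\qquad\alpha,\beta\in\mathbb F_B.\tag{2}$$
We say that the key *hits* $y$ if $\alpha+\lambda\beta=\gamma$.

**Lemma 5.3:** *For $1\le j\le J$, the following hold.*

*(a) Distinct vectors of $\mathbb F_B^j$ that are hit by the same key differ in their first $j-1$ coordinates.*

*(b) If $T\subseteq\mathbb F_B^j$ and $|T|\ge B^2$, then at most $JB^3$ keys hit no member of $T$.*

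**Proof:** The coordinate $y_j$ has coefficient 1 in $\alpha+\lambda\beta$. So the key and the other coordinates determine it, which proves (a).

For (b), we may assume that $|T|=B^2$. Choose a uniformly random key. It hits each vector with probability $1/B$, even when $z$ is fixed.

For distinct $y$ and $y'$, the values (2) agree for at most $J-1$ choices of $z$. For any other $z$, at most one pair $(\lambda,\gamma)$ hits both vectors. Hence both are hit with probability at most
$$\frac1{B^2}+\frac{J-1}{B^3}.\tag{3}$$

The number of members of $T$ that are hit therefore has mean $B$ and variance at most $B+B^4(J-1)/B^3=JB$. By Chebyshev's inequality, it is zero with probability at most $J/B$. There are $B^4$ keys, so (b) follows. ∎

**Theorem 5.4:** *For every $0<\varepsilon<1$, it is NP-hard to distinguish $\varepsilon$-simple systems that have a satisfactory plan from $\varepsilon$-simple systems in which no plan wins more than $s^{\varepsilon}$ behaviors.*

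**Proof:** Let $X=\mathbb F_B^J$, so $s=B^J$. Write $x^{(j)}=(x_1,\dots,x_j)$. The system has rounds $J,J-1,\dots,1$, in that order. Round $j$ consists of probing states $p_{j,1},\dots,p_{j,R}$ and a copy $H_j$ of the graph of Lemma 5.2.

The initial state is $p_{J,1}$. Let $p_{j,R+1}$ denote the source of $H_j$, and let $p_{0,1}$ denote the goal. Under behavior $x$, the transitions are as follows.

- At $p_{j,i}$, for $i\le R$, there is one option for each key. It leads to $p_{j-1,1}$ if the key hits $x^{(j)}$, and to $p_{j,i+1}$ otherwise.
- In $H_j$, there is one option for each edge. It leads to the trap if the key of the edge hits $x^{(j)}$, and to the head of the edge otherwise. The sink of $H_j$ is the goal.

*Size.* Each round has at most $u^c$ options, where $c$ depends on $\ell$ but not on $J$. Take $J=\lceil(c+4)/\varepsilon\rceil$. For large $n$,
$$t\le Ju^c+2\le u^{c+1}\le s^{\varepsilon},\qquad JB^3=Ju^{30\ell}<M.$$
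The bound (3) is less than $1/B$, so any two behaviors are separated by some probe in round $J$. The transition functions are therefore distinct. The system is $\varepsilon$-simple, and its tables can be computed in polynomial time.

*Satisfiable formulas.* Let $Z$ be a set of at most $R$ keys that opens $H$. In each round, the agent probes all the keys of $Z$, repeating keys if necessary to make $R$ probes. A hit takes it to the next round, or to the goal after the last round. If there is no hit, it safely crosses $H_j$ along a path whose keys lie in $Z$. This plan is satisfactory.

*Unsatisfiable formulas.* Fix any plan. We prove the following claim by induction on $j$.

> Let $T$ be a set of behaviors won by the plan, all of which reach $p_{j,1}$ with the same history. If the vectors $x^{(j)}$, for $x\in T$, are distinct, then $|T|\le B^2(R+1)^j$.

For $j=0$, distinctness gives $|T|\le1$. For $j\ge1$, let $\kappa_1,\dots,\kappa_R$ be the keys that the plan probes after the common history, as long as no hit occurs. Let $T_i$ consist of the members of $T$ whose first hit in this round is at the $i$-th probe. Let $T_*$ consist of the remaining members.

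The members of $T_i$ reach $p_{j-1,1}$ with the same history. By Lemma 5.3(a), their vectors $x^{(j-1)}$ are distinct. So $|T_i|\le B^2(R+1)^{j-1}$ by induction.

The members of $T_*$ enter $H_j$ with the same history, so they follow a common path to its sink. No key on that path hits $x^{(j)}$ for any $x\in T_*$. If $|T_*|\ge B^2$, then by Lemma 5.3(b) the path carries at most $JB^3<M$ different keys. This contradicts Lemma 5.2. Therefore
$$|T|\le RB^2(R+1)^{j-1}+B^2\le B^2(R+1)^j,$$
which proves the claim.

Apply the claim with $j=J$ to the set of all behaviors won by the plan. Since $R+1\le u^{11}$ and $s=u^{10\ell J}$, we obtain
$$\operatorname{val}(\mathcal S)\le u^{20\ell+11J}=s^{2/J+11/(10\ell)}\le s^{\varepsilon}.\qquad∎$$

These systems have $N\le2s^{1+\varepsilon}$, so the gap is at least $(N/2)^{1-2\varepsilon}$. It is thus nearly linear in the size of the entire input.

The bound $s^{\varepsilon}$ is as small as an NP-hardness proof can be expected to give. Lemma 4.1, applied to any $k+1$ behaviors, distinguishes value $s$ from value at most $k$ in time $2^k\operatorname{poly}(N)$. NP-hardness with $k=s^{o(1)}$ would therefore give subexponential algorithms for all of NP. To go further, we use the Dominating Set Hypothesis.

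### 5.3 The Logarithmic Threshold

We need one result from the theory of randomness extraction. Recall that a distribution has *min-entropy* at least $k$ if no outcome has probability greater than $2^{-k}$.

**Fact** (Barak, Kindler, Shaltiel, Sudakov & Wigderson, 2005; Raz, 2005; Zuckerman, 2007)**:** *For every constant $0<\rho\le1/2$ there is a constant $D$ with the following property. For all large $\ell$ there are maps $c_1,\dots,c_D:\{0,1\}^\ell\to\{0,1\}^m$, computable in time $\operatorname{poly}(\ell)$, with $\Omega(\ell)\le m\le\ell$. If $v$ is uniform on a set of at least $2^{\rho\ell}$ strings, then $(c_1(v),\dots,c_D(v))$ is within statistical distance $2^{-\Omega(\ell)}$ of a convex combination of distributions, in each of which some coordinate has min-entropy at least $0.9m$.*

The parameters of Section 5.2 are no longer in use. Fix $0<\varepsilon<1$ and an integer $K\ge2$. Constants hidden in asymptotic notation may depend on both.

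Let $\Gamma$ be a graph on $V=\{0,\dots,n-1\}$, with $n$ sufficiently large. Put $\ell=\lceil\log n\rceil$, and regard vertices also as $\ell$-bit strings. Apply the Fact with $\rho=1/K$, and let the key set be $U=\{0,1\}^m$.

**Lemma 5.5:** *A keyed graph $H$ over $U$ of size $O(n^8)$, with the following properties, can be constructed in time $O(n^9)$. If $\Gamma$ has a dominating set of size at most $K$, some set of at most $KD$ keys opens $H$. Otherwise, no set of at most $2^{0.8m}$ keys opens $H$.*

**Proof:** The words are the tuples in $V^K$. For each vertex $y$ there is a clause requiring some letter to be equal or adjacent to $y$. A word satisfies all clauses exactly when its letters form a dominating set.

Choose a prime $p$ with $2Kn^2<p\le4Kn^2$. For $r\in\mathbb F_p$, let $\delta_r(w)=\sum_iw_ir^{i-1}\in\mathbb F_p$. Let $H$ be the audit graph for these digests and clauses. An edge that spells the letter $v$ carries the keys $c_1(v),\dots,c_D(v)$. By (1), the size of $H$ is $O(p^3n^2)=O(n^8)$.

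If a word satisfies every clause, we may spell it throughout, using at most $KD$ keys.

Conversely, suppose that $Z$ opens $H$ and $|Z|\le2^{0.8m}$. Let
$$A=\{v\in V:\ c_1(v),\dots,c_D(v)\in Z\}.$$
A distribution with a coordinate of min-entropy at least $0.9m$ gives $Z^D$ probability at most $2^{-0.1m}$, and so does a convex combination of such distributions. But for $v$ uniform on $A$, the tuple $(c_1(v),\dots,c_D(v))$ always lies in $Z^D$. The Fact therefore implies $|A|<2^{\ell/K}$, and so $|A^K|<2^\ell\le2n$.

There are fewer than $2n^2$ pairs of distinct words in $A^K$, and each pair has equal digests for at most $K-1$ values of $r$. Hence some $\delta_r$ is injective on $A^K$.

A path with all its keys in $Z$ spells only words in $A^K$. The words that it supplies for this $\delta_r$ have the same digest, so they coincide. This word satisfies every clause. ∎

Each behavior will give a one-bit answer to each key. Put $\sigma=\lceil9/\varepsilon\rceil\ell$, and let $X$ be the field with $2^\sigma$ elements. The answers come from the almost independent sample spaces of Naor and Naor (1993) and of Alon, Goldreich, Håstad and Peralta (1992).

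**Lemma 5.6:** *There are distinct functions $a_x:U\to\{0,1\}$, for $x\in X$, computable in time $\operatorname{poly}(\ell)$, with the following property. For every $T\subseteq X$ with $|T|\ge m$, at most $2^{0.8m}$ keys receive the same answer from all members of $T$.*

**Proof:** Write each of $1,x,\dots,x^{m-1}$ in a fixed basis of $X$ over $\mathbb F_2$. Use the resulting $m\sigma$ bits as the coefficients of a polynomial $P_x\in\mathbb F_2[\tau]$ of degree less than $m\sigma$. By the Vandermonde determinant, $\sum_{x\in I}P_x\ne0$ whenever $I\subseteq X$ and $1\le|I|\le m$.

Let $\mu=\lfloor m/2\rfloor$. Read the first $2\mu$ bits of a key $\kappa$ as a pair $(z,y)$ of elements of $\mathbb F_{2^\mu}$. Define
$$a_x(\kappa)=\langle y,P_x(z)\rangle,$$
where the inner product is taken between coordinate vectors over $\mathbb F_2$. For a uniform key and $1\le|I|\le m$, averaging over $y$ gives
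$$\mathbb E\,(-1)^{\sum_{x\in I}a_x(\kappa)}=\Pr_z\Bigl[\sum_{x\in I}P_x(z)=0\Bigr]\le m\sigma2^{-\mu}.\tag{4}$$
Since $\sigma=O(m)$, this is less than 1 for large $n$. The case $|I|=2$ then shows that the functions are distinct.

For the main assertion, we may assume that $|T|=m$. For $b\in\{0,1\}$, expanding the product and applying (4) gives
$$\Pr[a_x(\kappa)=b\text{ for all }x\in T]=\mathbb E\prod_{x\in T}\frac{1+(-1)^{a_x(\kappa)+b}}2\le2^{-m}+m\sigma2^{-\mu}.$$
So at most $2+2m\sigma2^{m-\mu}$ keys receive a common answer. For large $n$, this is at most $2^{0.8m}$. ∎

**Lemma 5.7:** *An $\varepsilon$-simple system $\mathcal S$ with the following properties can be constructed from $\Gamma$ in time $O(n^b)$, where $b$ depends on $\varepsilon$ but not on $K$. If $\Gamma$ has a dominating set of size at most $K$, then $\mathcal S$ has a satisfactory plan. Otherwise, $\operatorname{val}(\mathcal S)<2^{KD}\log s$.*

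**Proof:** The behaviors are the members of $X$. Under behavior $x$, a run has two phases.

- The agent first asks $KD$ questions. For the $i$-th question there is one option for each key $\kappa$, leading to a state $(i,a_x(\kappa))$. The single option of that state leads to the next question or, after the last question, to the source of the graph $H$ of Lemma 5.5.
- The agent then crosses $H$. An edge with key $\kappa$ has two options, one for each guess of $a_x(\kappa)$. A correct guess leads to the head of the edge, and a wrong guess leads to the trap. The sink is the goal.

The transition functions are distinct by Lemma 5.6. For large $n$ we have $t=O(n^8)\le n^9\le s^{\varepsilon}$, so the system is $\varepsilon$-simple. Also, $s\le(2n)^{\lceil9/\varepsilon\rceil}$, and each answer takes time $\operatorname{poly}(\log n)$ to compute. This gives the bound on the running time.

If the dominating set exists, the agent asks about a set of at most $KD$ keys that opens $H$, repeating questions if necessary. It then knows every answer that it needs for the crossing.

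Suppose that there is no such dominating set, and fix a plan. Divide the behaviors that it wins into at most $2^{KD}$ classes, according to the answers received in the first phase. The members of a class enter $H$ with the same history. They therefore follow a common path and make the same guesses, all of which are correct. So they all give the same answer to each key on this path.

If a class had at least $m$ members, then by Lemma 5.6 the path would carry at most $2^{0.8m}$ different keys. This contradicts Lemma 5.5. Hence the plan wins fewer than $2^{KD}m\le2^{KD}\log s$ behaviors. ∎

We can now match Theorem 4.2.

**Theorem 5.8:** *Assume the Dominating Set Hypothesis, which holds under ETH, and fix $0<\varepsilon<1$. No polynomial-time planner wins $\omega(\log N)$ behaviors on all $\varepsilon$-simple systems that have a satisfactory plan. In particular, no polynomial-time planner has approximation ratio $o(s/\log N)$ on $\varepsilon$-simple systems.*

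**Proof:** Suppose that a planner runs in time $O(N^c)$ and wins at least $g(N)\log N$ behaviors on these systems, where $g(N)\to\infty$. Fix $K\ge2$.

Given $\Gamma$, build the system of Lemma 5.7 and run the planner within its time bound. Simulate its output for $t$ steps under each behavior. Accept if the output is a plan that wins at least $2^{KD}\log s$ behaviors.

If $\Gamma$ has no dominating set of size at most $K$, we reject. If it has one, we accept once $n$ is large enough that $g(N)\ge2^{KD}$. The finitely many smaller graphs are handled by exhaustive search. The running time is $O(n^{c'})$, where $c'$ depends only on $c$ and $\varepsilon$. Since $K$ was arbitrary, this contradicts the hypothesis.

A planner with ratio $o(s/\log N)$ would win $\omega(\log N)$ behaviors whenever the value is $s$, so the last assertion follows. ∎

## 6. Extensions

### 6.1 Randomized Plans

An agent may hope to protect itself against an unfavorable behavior by tossing coins.

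**Definition 6.1:** A *randomized plan* is a probability distribution on plans. Its *guarantee* is the minimum, over the behaviors, of the probability of winning that behavior. A planner outputs a randomized plan as a list of plans with their probabilities.

**Theorem 6.1:** *Fix $0<\varepsilon<1$, and consider $\varepsilon$-simple systems.*

1. *It is NP-hard to distinguish systems that have a satisfactory plan from systems in which every randomized plan has guarantee at most $s^{-1+\varepsilon}$.*
2. *When a satisfactory plan exists, a guarantee of $\Omega((\log N)/s)$ can be achieved in polynomial time.*
3. *Under the Dominating Set Hypothesis, no polynomial-time planner achieves a guarantee of $\omega((\log N)/s)$ on all systems that have a satisfactory plan.*

**Proof:** A randomized plan with guarantee $\eta$ wins at least $\eta s$ behaviors in expectation. So some plan in its support wins at least that many. Parts 1 and 3 now follow from Theorems 5.4 and 5.8. For part 2, choose uniformly among the plans for the blocks in the proof of Theorem 4.2. ∎

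The same proof applies when the behavior is drawn uniformly at random and we measure the overall probability of success.

### 6.2 Richer Systems

Safra and Tennenholtz also consider behaviors that change during a run, and systems with several agents. Both models contain the basic one, so our lower bounds apply to them. They apply as well to multi-environment and latent Markov decision processes, even with deterministic transitions. We do not claim the upper bound of Theorem 4.2 for these larger models.

## 7. Related Work

The closest earlier results are the two stated in Section 3.3. Theorem 5.4 implies both: it has a gap of $s^{1-\varepsilon}$, and its positive instances have a satisfactory plan. We know of no earlier result for this model that combines these properties, or that gives the threshold of Theorem 5.8. The idea of having the agent rule out some behaviors, and then take steps that are unsafe only under those behaviors, comes from the reduction of Safra and Tennenholtz.

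Our systems are special deterministic partially observable Markov decision processes (POMDPs). Littman (1996) and Bonet (2009) proved NP-completeness results for these under polynomial bounds on the horizon or the diameter. Bovy, Probine, Suilen, Topcu and Jansen (2026) extended NP-completeness to the multi-environment version. For multi-environment Markov decision processes, introduced by Raskin and Sankur (2014), van der Vegt, Jansen and Junges (2023) proved that almost-sure reachability is PSPACE-complete. These results concern exact decision problems. The dynamic program of Lemma 4.1 is a deterministic case of the belief constructions used in this literature.

On the approximation side, Brown (2022) proved hardness beyond the ratio $7/8$ for choosing one policy for a set of Markov decision processes. Strong inapproximability is known for general partially observable models (Condon, 1993; Lusena, Goldsmith & Mundhenk, 2001). There the hidden state changes during the run, so the environment can keep a private record of what the agent has done. In the present model the hidden information never changes, and everything that the environment records is visible to the agent.

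Several of our tools come from elsewhere. Using fingerprints to force repeated presentations of a witness to agree goes back to Lipton (1990), and was used by Condon (1993). Keyed graphs are a form of the minimum label path problem (Hassin, Monnot & Segev, 2007). Running through a family of hash functions, one of which is injective on any small candidate set, is the method by which Marx (2013) created gaps for monotone satisfiability. Guruswami, Lin, Ren and Zheng (2026) sharpened its parameters, and the hashing step of Lemma 5.5 is a variant of it. Umans (1999) and Zuckerman (2007), among others, used dispersers and condensers to enlarge approximation gaps. Our systems add to these tools a bound on what an adaptive agent can gain from its observations, while keeping a plan that always succeeds.

## 8. Conclusions

A satisfactory plan for an explicitly listed system is short and easy to verify, yet its existence is of almost no help to a planner. Unless P = NP, no polynomial-time planner can guarantee $s^{\varepsilon}$ of the $s$ behaviors. Under the Dominating Set Hypothesis, the best possible guarantee has order $\log N$, and the best approximation ratio has order $s/\log N$. The lower bounds hold for acyclic systems with two actions and far fewer states than behaviors.

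We have not determined how the constant in front of $\log N$ depends on the exponent of the running time. The planner of Section 4 gives linear growth, while the lower bound of Section 5.3 leaves room for much faster growth.

## References

Alon, N., Goldreich, O., Håstad, J., & Peralta, R. (1992). Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms, 3*.

Barak, B., Kindler, G., Shaltiel, R., Sudakov, B., & Wigderson, A. (2005). Simulating independence: New constructions of condensers, Ramsey graphs, dispersers, and extractors. In *STOC*.

Bonet, B. (2009). Deterministic POMDPs revisited. In *UAI*.

Bovy, E. M., Probine, C., Suilen, M., Topcu, U., & Jansen, N. (2026). On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010.

Brown, W. (2022). Learning in multi-player stochastic games. arXiv:2210.14280.

Clifford, R., & Popa, A. (2011). Maximum subset intersection. *Information Processing Letters, 111*.

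Condon, A. (1993). The complexity of the max word problem and the power of one-way interactive proof systems. *Computational Complexity, 3*.

Guruswami, V., Lin, B., Ren, X., & Zheng, X. (2026). On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.

Guruswami, V., Umans, C., & Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM, 56*.

Hassin, R., Monnot, J., & Segev, D. (2007). Approximation algorithms and hardness results for labeled connectivity problems. *Journal of Combinatorial Optimization, 14*.

Impagliazzo, R., & Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences, 62*.

Lipton, R. J. (1990). Efficient checking of computations. In *STACS*.

Littman, M. L. (1996). *Algorithms for Sequential Decision Making*. Ph.D. thesis, Brown University.

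Lusena, C., Goldsmith, J., & Mundhenk, M. (2001). Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research, 14*.

Marx, D. (2013). Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences, 79*.

Naor, J., & Naor, M. (1993). Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing, 22*.

Parvaresh, F., & Vardy, A. (2005). Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In *FOCS*.

Pătraşcu, M., & Williams, R. (2010). On the possibility of faster SAT algorithms. In *SODA*.

Raskin, J.-F., & Sankur, O. (2014). Multiple-environment Markov decision processes. In *FSTTCS*.

Raz, R. (2005). Extractors with weak random seeds. In *STOC*.

Safra, S., & Tennenholtz, M. (1994). On planning while learning. *Journal of Artificial Intelligence Research, 2*.

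Shoup, V. (1990). New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation, 54*.

Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*.

van der Vegt, M., Jansen, N., & Junges, S. (2023). Robust almost-sure reachability in multi-environment MDPs. In *TACAS*.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing, 3*.
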